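# Worst fault location for optimal power flow with transient stability constraints in lossless power systems

Claude

*Autonomous unpublished manuscript*

**Abstract** Optimal power flow with transient stability constraints (OTS) is usually posed for a finite list of faults, although a short circuit can occur at any point of a line. This paper asks whether it is enough to secure the two ends of the line. We use the classical machine model on a purely inductive network, with the line tripped at clearing. The reduced network of a bolted fault at any point is shown to be an explicit convex combination of those of the two end faults and the line outage. For two machines with uniform damping and an angle limit below $\pi$, one disturbance then represents all locations and all clearing times up to a given bound. For any number of machines and a finite study period, the ends suffice up to an explicit term quadratic in the clearing time. An exact reduction is impossible in general. For every open segment of the line, there is a three-machine system that slips a pole for a fault in the segment, yet withstands faults of any duration elsewhere on the line. With resistive loads, the reduction can fail even for one machine and an infinite bus.

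**Keywords** Optimal power flow (OPF) · Transient stability constraint (TSC) · Semi-infinite programming (SIP) · Fault location · Kron reduction

## 1 Introduction

In the classical model, a lossless power system with $N$ machines obeys the swing equations

$$M_i\ddot\delta_i+D_i\dot\delta_i=P_i-\sum_{j\ne i}E_iE_jB_{ij}\sin(\delta_i-\delta_j),\qquad i=1,\dots,N. \tag{1.1}$$

Here $\delta_i$ is the rotor angle, $M_i>0$ the inertia, $D_i\ge0$ the damping, $E_i>0$ the internal voltage and $P_i$ the mechanical power. An infinite bus is a machine with $M_i=\infty$. The matrix $B$ is the susceptance matrix of the network reduced to the machine nodes.

Suppose that a short circuit occurs at time $0$, at the fraction $s\in[0,1]$ of the length of a line, and that the line is tripped at time $\tau$. Then

$$B=B^{\rm pre}\quad(t<0),\qquad B=B(s)\quad(0\le t<\tau),\qquad B=B^{\rm post}\quad(t\ge\tau).$$

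The operating point $w=(\bar\delta,E)$ fixes the initial steady state:

$$\delta(0)=\bar\delta,\qquad \dot\delta(0)=0,\qquad P_i=\sum_{j\ne i}E_iE_jB^{\rm pre}_{ij}\sin(\bar\delta_i-\bar\delta_j). \tag{1.2}$$

For a given disturbance $(s,\tau)$, the OTS problem is

$$\min_{w\in W}\ f(w)\qquad\text{s.t.}\quad|\delta_i(t)-\delta_j(t)|\le\delta_{\max}\quad\text{for all }i,j\text{ and }t\in[0,T], \tag{1.3}$$

where $W$ describes the steady-state limits and $T$ is the study period.

Chen et al. [3] treated problems of this type as semi-infinite programs with index $t$. Tong, Wu and Zhou [11] gave an iterative method for their KKT systems and allowed a finite list of disturbances. Their first example has no power transfer during the fault. Their second places a disturbance between two buses and represents it by one fault-on matrix. Thus time is handled as a continuum, while the position of the fault is fixed. This suggests a question: *if an operating point withstands faults at both ends of a line, does it withstand a fault at every point of the line?*

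The OTS literature works with prescribed contingencies; see [14], the survey [1] and the recent model in [5]. Analytic estimates of the critical clearing time are also made for a specified fault [10, 13], and probabilistic studies treat the location as random [2]. For one machine, the equal-area criterion compares faults once their transfer reactances are known [8].

On the network side, the impedance seen from a moving fault is known [9]. Its quadratic form also appears in the theory of metrized graphs [4]. The rank-one effect of a line outage on the reduced network is known as well [6, 7]. We combine these formulas into a convexity statement. We know of no earlier appearance of that statement, or of an earlier theorem answering the question for general networks.

Under Assumption 2.1 below, the answer is as follows.

- For two machines with uniform damping and $\delta_{\max}<\pi$, the answer is yes on every network, provided all clearing times in $[0,t^1]$ are considered. A single disturbance is critical (Theorem 3.1).
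- For any $N$ and finite $T$, the answer is yes whenever the outage alone leaves an angle margin $C\tau^2$, with an explicit $C$ (Theorem 3.2).
- For three machines the answer is no in general. No finite list of locations works for all systems (Theorem 4.1).

The paper proceeds as follows. Section 2 formulates the problem with variable location and computes $B(s)$. Section 3 proves the reductions. Section 4 gives the three-machine construction and an example with resistive loads. Section 5 returns to the transfer capability example of [11], and Sect. 6 contains some comments.

We write $e_a$ for a coordinate vector and $|\cdot|$ for the maximum norm. A fault is *bolted* if its impedance is zero. The *outage* is the disturbance with $\tau=0$.

## 2 Reformulation of OTS problems with variable fault location

In this section we add the location to the index set and determine how the network depends on it.

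### 2.1 Reformulated SIP problem

**Assumption 2.1**

(i) The network consists of positive reactances joining machine nodes, buses and the ground. The faulted line joins two buses $a$ and $b$ and has reactance $x$. After its removal, every bus is still connected to a machine node or to the ground.

(ii) A fault at $s$ divides the line into reactances $xs$, on the side of $a$, and $x(1-s)$. The dividing point is grounded through a reactance $\zeta(s)\ge0$, and $\zeta$ is concave on $[0,1]$.

Part (ii) includes bolted faults and constant fault reactances. Unbalanced faults are discussed after Proposition 2.1.

Define the severity of a disturbance by

$$\mu(w,s,\tau)=\sup_{0\le t\le T}\ \max_{i,j}\ \big(\delta_i(t)-\delta_j(t)\big).$$

The severity $\mu_0(w)=\mu(w,s,0)$ of the outage does not depend on $s$. For a set of locations $S\subset[0,1]$ and a largest clearing time $t^1>0$, consider

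$${\rm OTS}(S):\qquad\min_{w\in W}\ f(w)\qquad\text{s.t.}\quad\mu(w,s,\tau)\le\delta_{\max},\quad s\in S,\ \ \tau\in[0,t^1]. \tag{2.1}$$

The problem ${\rm OTS}([0,1])$ is a SIP problem with the three indices $(t,s,\tau)$. We compare it with ${\rm OTS}(\{0,1\})$.

### 2.2 Computation of the fault-on matrix

Let $L$ be the Laplacian of the pre-fault network, with reciprocal reactances as weights and with the ground row and column deleted. Partition it into blocks, with index 1 for machine nodes and index 2 for buses. Kron reduction [7] gives

$$Z=L_{22}^{-1},\qquad B^{\rm pre}=-L_{11}+L_{12}ZL_{21}.$$

The matrix $L_{22}$ is positive definite with nonpositive off-diagonal entries, so $Z$ is entrywise nonnegative. Hence the off-diagonal entries of $B^{\rm pre}$ are nonnegative. The same argument applies to $B(s)$ and $B^{\rm post}$. Put

$$q=x-(Z_{aa}+Z_{bb}-2Z_{ab}),\qquad z(s)=(1-s)Z_{aa}+sZ_{bb}+qs(1-s)+\zeta(s). \tag{2.2}$$

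**Proposition 2.1** *Suppose that Assumption 2.1 holds. Then $q>0$, and for every $s\in[0,1]$*

$$B(s)=\lambda_0B(0)+\lambda_1B(1)+\lambda_2B^{\rm post}+\lambda_3B^{\rm pre}, \tag{2.3}$$

*where*

$$\lambda_0=\frac{(1-s)z(0)}{z(s)},\quad\lambda_1=\frac{s\,z(1)}{z(s)},\quad\lambda_2=\frac{qs(1-s)}{z(s)},\quad\lambda_3=\frac{\zeta(s)-(1-s)\zeta(0)-s\zeta(1)}{z(s)}. \tag{2.4}$$

*These weights are nonnegative and sum to one, and $\lambda_3=0$ if $\zeta$ is constant. Moreover, $0\le B_{ij}(s)\le B^{\rm pre}_{ij}$ for $i\ne j$.*

*Proof* Let $v_a=-L_{12}Ze_a$ and $v_b=-L_{12}Ze_b$. Both vectors are nonnegative. Removing the line subtracts $(e_a-e_b)(e_a-e_b)^T/x$ from $L_{22}$ and multiplies its determinant by $q/x$. The new matrix is positive definite by Assumption 2.1(i), so $q>0$. The Sherman–Morrison formula gives

$$B^{\rm post}=B^{\rm pre}+\frac{(v_a-v_b)(v_a-v_b)^T}{q}. \tag{2.5}$$

For $0<s<1$, insert the dividing point into the pre-fault network as a new bus, and let $c=(1-s)e_a+se_b$. The enlarged bus matrix has the new diagonal entry $1/(xs(1-s))$ and the new off-diagonal column $-c/(xs(1-s))$. Eliminating the new bus returns $L_{22}$. The inverse of the enlarged matrix is therefore

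$$\begin{pmatrix}Z&Zc\\c^TZ&c^TZc+xs(1-s)\end{pmatrix},$$

whose last entry equals $z(s)-\zeta(s)$. Grounding the new bus through $\zeta(s)$ is another rank-one change, and it gives

$$B(s)=B^{\rm pre}-\frac{v(s)v(s)^T}{z(s)},\qquad v(s)=(1-s)v_a+sv_b\ge0. \tag{2.6}$$

The case $\zeta(s)=0$ follows by a limit. For $s=0,1$ the same computation applies without a new bus. Formula (2.6) proves $B_{ij}(s)\le B_{ij}^{\rm pre}$.

Now use the identity

$$v(s)v(s)^T=(1-s)v_av_a^T+sv_bv_b^T-s(1-s)(v_a-v_b)(v_a-v_b)^T.$$

By (2.5) and (2.6), division by $z(s)$ turns it into

$$B^{\rm pre}-B(s)=\lambda_0\big(B^{\rm pre}-B(0)\big)+\lambda_1\big(B^{\rm pre}-B(1)\big)+\lambda_2\big(B^{\rm pre}-B^{\rm post}\big).$$

The four weights sum to one by (2.2), so this is (2.3). Finally, $\lambda_3\ge0$ because $\zeta$ is concave. □

In stability studies, an unbalanced fault is represented by an effective shunt [8]. If $Z^-(s)$ and $Z^0(s)$ are the negative- and zero-sequence reactances seen from the fault, the three standard types have

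$$\zeta=Z^-,\qquad\zeta=Z^-+Z^0,\qquad\zeta=\frac{Z^-Z^0}{Z^-+Z^0}.$$

Suppose that the sequence networks satisfy Assumption 2.1(i). The proof above shows that $Z^-$ and $Z^0$ are positive concave quadratics. Each of the three expressions is concave and nondecreasing in $(Z^-,Z^0)$, so Assumption 2.1(ii) holds.

## 3 Reduction to the line ends

Trajectories depend nonlinearly on $B$, so (2.3) does not by itself compare their severities. This section supplies the comparison.

### 3.1 Two-machine systems

Let $N=2$. Assume that $D_1/M_1=D_2/M_2=d$, or that machine 2 is an infinite bus and $d=D_1/M_1$. We call both cases *uniform damping*. In this subsection $\delta=\delta_1-\delta_2$ and $\bar\delta=\bar\delta_1-\bar\delta_2$. Then

$$\ddot\delta+d\dot\delta=p-k\sin\delta,\qquad k=(M_1^{-1}+M_2^{-1})E_1E_2B_{12},\qquad p=k^{\rm pre}\sin\bar\delta, \tag{3.1}$$

where $k$ takes the values $k^{\rm pre}$, $k(s)$ and $k^{\rm post}$ in turn.

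Let $s_c\in\{0,1\}$ be an end with the smaller value of $B_{12}$. It does not depend on $w$. Define $\tau_c$ as follows.

- If $B_{12}(s_c)\ge B^{\rm post}_{12}$, let $\tau_c=0$.
- Otherwise let $\tau_c=\min\{t^1,t_c\}$, where $t_c$ is the first positive zero of $\dot\delta$ under a sustained fault at $s_c$. We set $t_c=\infty$ if there is no such zero or if the system remains at rest.

**Theorem 3.1** *Suppose that Assumption 2.1 holds, $N=2$, the damping is uniform, $\delta_{\max}<\pi$ and $0<T\le\infty$. A point $w\in W$ is feasible for ${\rm OTS}([0,1])$ if and only if*

$$\mu(w,s_c,\tau_c)\le\delta_{\max}. \tag{3.2}$$

*In particular, ${\rm OTS}([0,1])$ and ${\rm OTS}(\{0,1\})$ have the same feasible set. If $B_{12}(s_c)<B_{12}^{\rm post}$ and $k(s_c)(t^1)^2\le\pi^2$, then $\tau_c=t^1$.*

The proof uses a phase-plane comparison of a kind that is classical for the damped pendulum [12].

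**Lemma 3.1** *Let $d\ge0$ and $0<\bar\delta<\pi$. Let $G$ be a smooth function, or two smooth functions joined at one point. If that point lies in $(0,\pi)$, assume that any jump there is downward. Let $Y$ and $y$ be $C^1$ and piecewise $C^2$, and let both start from rest at $\bar\delta$. Suppose that:*

*(a) $\dot Y>0$ on a maximal interval $(0,t_+)$ with $0<t_+\le\infty$, and $\ddot Y+d\dot Y=G(Y)$ almost everywhere on it;*

*(b) on $[0,t_0]$ we have $\bar\delta\le y<\pi$, and $\ddot y+d\dot y\le G(y)$ almost everywhere.*

*Then $y(t)\le Y(\min\{t,t_+\})$ on $[0,t_0]$.*

*Proof* Let $\xi_+=\sup_{t<t_+}Y(t)$. For $\xi\in[\bar\delta,\xi_+)$, let $\Theta(\xi)$ be the time at which $Y$ first reaches $\xi$, and let $\Omega(\xi)$ be its speed there. Then $\Theta'=1/\Omega$ and $(\Omega^2/2)'=G-d\Omega$.

If $t_+<\infty$ and $\xi_+<\pi$, then $G(\xi_+-)<0$, since an equilibrium cannot be reached in finite time. Hence $G<0$ near $\xi_+$. In this case extend $\Omega$ by zero slightly beyond $\xi_+$. In all cases $(\Omega^2/2)'\ge G-d\Omega$ on the domain of $\Omega$, apart from finitely many points.

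While $y$ is in this domain, put $e=(\dot y^2-\Omega(y)^2)/2$. At the start of each maximal interval on which $\dot y>0$, we have $e\le0$. Within the interval,

$$\dot e\le-d\,\dot y\,\big(\dot y-\Omega(y)\big),$$

and the right side is nonpositive when $e>0$. Thus $\dot y\le\Omega(y)$.

It follows that $\Theta(y(t))\le t$ until $y$ reaches $\xi_+$. So $y(t)\le Y(t)$ for $t<t_+$. If $y$ does reach $\xi_+$, then $t_+<\infty$ and $\xi_+<\pi$, and the zero extension prevents $y$ from passing it. □

*Proof of Theorem 3.1* Necessity is clear. Assume (3.2). If $\bar\delta=0$, nothing moves. If $k^{\rm pre}=0$, the machines are uncoupled in all three networks, and again nothing moves. By symmetry we may thus suppose that $0<\bar\delta\le\delta_{\max}$ and $p>0$.

Put $c=k^{\rm post}$ and $\beta=\min\{k(s_c),c\}$. Proposition 2.1 gives $k^{\rm pre}\ge k(s_c)\ge\beta$. All four values in (2.3) are therefore at least $\beta$, and

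$$0\le\beta\le k(s)\le k^{\rm pre},\qquad s\in[0,1]. \tag{3.3}$$

Suppose that the trajectory $y$ of some disturbance $(s,\tau)$ with $\tau\le t^1$ violates the limit. Write $k=k(s)$. Choose $\ell\in(\delta_{\max},\pi)$ that $|y|$ reaches for the first time at some $t_0\le T$.

(i) We first show that $y\ge\bar\delta$ on $[0,t_0]$. Let

$$U_k(\xi)=-p\xi-k\cos\xi,\qquad\mathcal E_k=\tfrac12\dot y^2+U_k(y).$$

The energy $\mathcal E_k$ is nonincreasing before $\tau$, and $\mathcal E_c$ is nonincreasing after $\tau$. By (3.3), $U_k'(\bar\delta)\le0$. So either $y$ rests during the fault, or $U_k>U_k(\bar\delta)$ immediately to the left of $\bar\delta$. In both cases $y\ge\bar\delta$ up to time $\tau$.

Suppose that $y(t_2)<\bar\delta$ for some $t_2\in(\tau,t_0)$.

If $k>c$, then $U_c-U_k=(k-c)\cos\xi$ decreases on $[0,\pi]$. Hence $\mathcal E_c(\tau)\le U_c(\bar\delta)$. Since $U_c'(\bar\delta)<0$, the trajectory cannot pass to the left of $\bar\delta$, a contradiction.

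If $k\le c$, let $m\in[\bar\delta,\ell)$ be the maximum of $y$ on $[0,t_2]$. It is attained with zero speed at some time $t_m$. We claim that

$$\mathcal E_c(t)\le U_c(m)\qquad\text{for }t\ge\max\{\tau,t_m\}. \tag{3.4}$$

This is immediate if $t_m\ge\tau$. If $t_m<\tau$, it follows from $\mathcal E_k(\tau)\le U_k(m)$ and $\bar\delta\le y(\tau)\le m$, because $U_c-U_k$ is now nondecreasing on $[0,\pi]$.

Since $U_c(-m)=U_c(m)+2pm$, inequality (3.4) prevents $y$ from reaching $-m$. If $y$ returns to $m$ from below, (3.4) forces zero speed there and $U_c'(m)\ge0$. So $y$ does not pass $m$. Thus $|y|\le m<\ell$ after $t_2$, again a contradiction.

This proves that $y\ge\bar\delta$ on $[0,t_0]$, and in particular $y(t_0)=\ell$.

(ii) If $\beta=k^{\rm pre}$, then $y$ rests until $\tau$, and afterwards it rests or moves below $\bar\delta$. Both are excluded by (i). Hence $\beta<k^{\rm pre}$, and the solution $X$ of (3.1) with the constant coefficient $\beta$ starts forward.

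Let $t_X\le\infty$ be the first positive zero of $\dot X$, and put $\tau_1=\min\{t^1,t_X\}$. Lemma 3.1 with $G(\xi)=p-\beta\sin\xi$ gives

$$y(t)\le X(\tau_1),\qquad0\le t\le\min\{\tau,t_0\}. \tag{3.5}$$

Let $Y$ follow $X$ until $\tau_1$ and use the coefficient $c$ afterwards. This is the trajectory of the disturbance $(s_c,\tau_c)$; when $\beta=c$ it is that of the outage. On its first forward swing, $Y$ satisfies condition (a) of the lemma with

$$G(\xi)=\begin{cases}p-\beta\sin\xi,&\xi\le X(\tau_1),\\p-c\sin\xi,&\xi>X(\tau_1).\end{cases}$$

Condition (b) holds before $\tau$ by (3.3) and (3.5), and after $\tau$ because $\beta\le c$. The lemma shows that $Y$ reaches $\ell$ no later than $t_0$. This contradicts (3.2).

(iii) Finally, $u=e^{dt/2}\dot X$ satisfies $\ddot u+(\beta\cos X-d^2/4)u=0$ and $u(0)=0$. Unless $X$ is at rest, Sturm's comparison theorem gives $t_X\ge\pi/\sqrt\beta$. This proves the last assertion. □

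So, under the last condition of the theorem, the three-index problem is exactly a problem (1.3) with one fixed disturbance. This is the form treated in [11].

### 3.2 Multi-machine systems

Let $N$ and the dampings $D_i\ge0$ be arbitrary, and fix $w$. Denote the matrices $B(0),B(1),B^{\rm post},B^{\rm pre}$ by $B^0,B^1,B^2,B^3$. Put

$$\|B\|=\max_i\frac1{M_i}\sum_{j\ne i}E_iE_j|B_{ij}|,\qquad\kappa=\max_l\|B^l\|,\qquad\rho=\frac{\max\{z(0),z(1)\}}q .$$

**Theorem 3.2** *Suppose that Assumption 2.1 holds and $T<\infty$. Let $C=5\kappa(1+\rho)\exp(2T\sqrt{2\kappa})$. For all $s\in[0,1]$ and $\tau\ge0$,*

$$\mu(w,s,\tau)\le\lambda_0\,\mu(w,0,\tau)+\lambda_1\,\mu(w,1,\tau)+(1-\lambda_0-\lambda_1)\big(\mu_0(w)+C\tau^2\big). \tag{3.6}$$

*In particular, if $\mu_0(w)+C\tau^2\le\delta_{\max}$ and both end faults cleared at $\tau$ satisfy the angle limit, then every fault on the line cleared at $\tau$ satisfies it.*

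*Proof* We may assume $\kappa>0$. Put $\nu=\sqrt{2\kappa}$. For $B$ in the convex hull of $B^0,\dots,B^3$, let $\delta(t;B)$ be the trajectory that uses $B$ before $\tau$ and $B^{\rm post}$ afterwards. Let $\eta_1$ and $\eta_2$ be its first and second derivatives with respect to $B$ in a direction $\Delta$.

Both derivatives have zero initial data and satisfy equations of the form

$$\ddot u_i+(D_i/M_i)\dot u_i=F_i,\qquad|F|\le\nu^2|u|+g(t).$$

Nonnegative damping gives $|u(t)|\le\int_0^t(t-r)|F(r)|\,dr$. Comparison with $\ddot U=\nu^2U+g$ then yields

$$|u(t)|\le\int_0^t\frac{e^{\nu(t-r)}}{2\nu}\,g(r)\,dr.$$

Let $\chi$ be the indicator of $[0,\tau]$. Differentiating (1.1) shows that we can take $g=\|\Delta\|\chi$ for $\eta_1$, and $g=4\kappa|\eta_1|^2+4\|\Delta\|\chi|\eta_1|$ for $\eta_2$. Consequently, on $[0,T]$,

$$|\eta_1|\le\frac{\|\Delta\|\tau e^{\nu t}}{2\nu},\qquad|\eta_2|\le\frac{\|\Delta\|^2\tau^2}{\nu^2}\Big(\frac{e^{2\nu t}}4+e^{\nu t}\Big)\le\frac{5e^{2\nu T}}{8\kappa}\|\Delta\|^2\tau^2 .$$

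Fix $i,j,t$ and let $h(B)=\delta_i(t;B)-\delta_j(t;B)$. Expand each $h(B^l)$ about $B(s)$ and sum with the weights $\lambda_l$. The linear terms cancel by (2.3), so

$$h(B(s))\le\sum_l\lambda_lh(B^l)+\frac{5e^{2\nu T}\tau^2}{8\kappa}\sum_l\lambda_l\|B^l-B(s)\|^2. \tag{3.7}$$

We have $\|B^l-B(s)\|\le2\kappa(1-\lambda_l)$. Also $z(s)\ge\min\{z(0),z(1)\}$ by concavity, so (2.4) gives $\lambda_0\lambda_1\le\rho\lambda_2$. The last sum in (3.7) is therefore at most

$$4\kappa^2\sum_l\lambda_l(1-\lambda_l)\le8\kappa^2(\lambda_0\lambda_1+\lambda_2+\lambda_3)\le8\kappa^2(1+\rho)(\lambda_2+\lambda_3).$$

The matrix $B^2$ produces the outage trajectory, and $B^3$ produces the same trajectory delayed by $\tau$. Hence $h(B^2)$ and $h(B^3)$ are at most $\mu_0(w)$. Taking the supremum over $i,j,t$ in (3.7) proves (3.6). □

We note two consequences.

(i) A point that is feasible for ${\rm OTS}(\{0,1\})$ with the limit $\delta_{\max}-C(t^1)^2$ is feasible for ${\rm OTS}([0,1])$ with the limit $\delta_{\max}$.

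(ii) Suppose that the outage attains $\mu_0(w)$ for a pair $(i,j)$ at a time $t>0$. Suppose also that, for one end fault, $\delta_i(t)-\delta_j(t)$ has a positive derivative in $\tau$ at $\tau=0$. For all small $\tau>0$, that fault has severity above $\mu_0(w)+C\tau^2$. By (3.6), every interior fault is then strictly less severe than the worse end fault.

The quadratic term disappears when security is certified by bounding the growth of a Lyapunov function during the fault, as in [13]. Let $\dot V_B$ denote the derivative of $V(\delta,\dot\delta)$ along (1.1) with matrix $B$.

**Proposition 3.1** *Suppose that Assumption 2.1 holds with constant $\zeta$. Let $V$ be $C^1$ with $V(\bar\delta,0)=0$, and let $\mathcal U$ be the component of $\{V<1\}$ containing $(\bar\delta,0)$. Suppose that the angle limit holds on $\mathcal U$, and that on $\mathcal U$*

$$\dot V_{B^{\rm post}}\le0,\qquad\dot V_{B(0)}\le1/\tau_0,\qquad\dot V_{B(1)}\le1/\tau_1,$$

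*with $\tau_0,\tau_1>0$. Then a fault at $s$ satisfies the angle limit for all $t\ge0$ if $\tau<(\lambda_0/\tau_0+\lambda_1/\tau_1)^{-1}$.*

*Proof* The derivative $\dot V_B$ is affine in $B$. By (2.3), as long as the trajectory is in $\mathcal U$, we have $V\le\tau(\lambda_0/\tau_0+\lambda_1/\tau_1)<1$. Hence it never reaches the boundary of $\mathcal U$. □

If $\tau_0=\tau_1$, the certified clearing time at $s$ is $\tau_0/(1-\lambda_2)$, which exceeds $\tau_0$ at every interior point.

## 4 Limits of the reduction

This section shows that Theorem 3.1 extends neither to three machines nor to resistive loads.

### 4.1 Three-machine systems

**Theorem 4.1** *Let $J\subset(0,1)$ be an open interval and $s^*\in J$. There is a network satisfying Assumption 2.1, with bolted faults and three identical machines, and a steady state with all angle differences below $0.02$, such that:*

*(a) for every $s\in[0,1]\setminus J$ and every $\tau\in[0,\infty]$, all angle differences remain below $2.5$ for all $t\ge0$;*

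*(b) under a sustained fault at $s^*$, the difference $\delta_3-\delta_1$ exceeds $2\pi$ in finite time.*

*The common damping can be taken positive or zero.*

The number $2.5$ is the angle limit used in [11]. In the construction, a stiff tie holds machines 1 and 2 at slightly different angles. Machine 3 then moves in a potential whose barrier is too low only for $s$ near $s^*$.

*Proof* (i) *The potential.* Let $u^*\in(2.3,2.4)$ be the root of $\tan(u/2)=u$ in $(0,\pi)$. It maximizes $(1-\cos u)/u$ over $u>0$, and the maximum is $\sin u^*>0.72$.

Put $\theta=0.01$. By the intermediate value theorem there are $\theta_1,\theta_2>0$ with $\theta_1+\theta_2=\theta$ and

$$s^*A_1\sin\theta_1=(1-s^*)A_2\sin\theta_2,\qquad A_1=\sin\Big(\frac{u^*}2-\theta_2\Big),\quad A_2=\sin\Big(\frac{u^*}2+\theta_1\Big). \tag{4.1}$$

Let $\varphi_1(u)=\cos\theta_1-\cos(u+\theta_1)$ and $\varphi_2(u)=\cos\theta_2-\cos(u-\theta_2)$. For $p>0$ define

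$$\Phi_s(u)=-pu+sA_1\varphi_1(u)+(1-s)A_2\varphi_2(u).$$

The addition formulas and (4.1) give

$$\Phi_s(u)=-pu+r(1-\cos u)+2(s-s^*)\sin\theta\,\sin\frac u2\,\sin\frac{u^*-u}2, \tag{4.2}$$

where $r=s^*A_1\cos\theta_1+(1-s^*)A_2\cos\theta_2>0.9$.

First take $p=p^*:=r\sin u^*$. Then $\Phi_{s^*}\le0$ on $[0,\infty)$, with a double zero at $u^*$. For $s\ne s^*$, the function $\Phi_s$ has a simple zero at $u^*$, so its maximum on $[2.3,2.4]$ is positive. This maximum is continuous in $s$, and $[0,1]\setminus J$ is compact. Also $\Phi_s(-1)\ge p-2\sin\theta>0$.

We can therefore fix $p$ slightly above $p^*$, and $\eta>0$, such that every $s\notin J$ has a point $u_s\in[2.3,2.4]$ with

$$\Phi_s(u_s)\ge\eta,\qquad\Phi_s(-1)\ge\eta, \tag{4.3}$$

whereas

$$\Phi_{s^*}(u)\le-(p-p^*)u,\qquad u\ge0. \tag{4.4}$$

(ii) *The network.* Let $\varepsilon>0$ be small. Take $M_i=E_i=1$ and $D_i=d\in[0,\varepsilon]$. There are two buses $a,b$, and the line has reactance $\varepsilon$. The other branches are as follows.

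| Branch | $1$–$a$ | $2$–$b$ | $3$–$a$ | $3$–$b$ | $1$–$2$ |
|---|---|---|---|---|---|
| Reciprocal reactance | $g_1=\sin\theta_2$ | $g_2=\sin\theta_1$ | $h_1=A_1/g_1$ | $h_2=A_2/g_2$ | $K=\varepsilon^{-2}$ |

All $O(\cdot)$ bounds below are uniform in $s$, $\tau$ and $d$. A bolted fault grounds $a$ through $\varepsilon s$ and $b$ through $\varepsilon(1-s)$. Eliminating the two buses gives

$$B_{12}(s)=K,\qquad B_{13}(s)=\varepsilon sA_1+O(\varepsilon^2),\qquad B_{23}(s)=\varepsilon(1-s)A_2+O(\varepsilon^2). \tag{4.5}$$

After clearing, $B^{\rm post}_{12}=K$ and $B^{\rm post}_{i3}=g_ih_i/(g_i+h_i)$ for $i=1,2$. Before the fault, the two buses merge as $\varepsilon\to0$, so

$$B^{\rm pre}_{12}=K+O(1),\qquad B^{\rm pre}_{i3}=\gamma g_i+O(\varepsilon),\qquad\gamma=\frac{h_1+h_2}{g_1+g_2+h_1+h_2}.$$

Take $\bar\delta=(-\theta_1,\theta_2,\bar u)$. Then (1.2) gives $P_3=\gamma\sin\theta\sin\bar u+O(\varepsilon)$. We can thus choose $\bar u=O(\varepsilon)$ with $P_3=\varepsilon p$. Moreover $P_2=K\sin\theta+O(1)$ and $P_1+P_2+P_3=0$.

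(iii) *The energy.* Put $u=\delta_3-\delta_1-\theta_1$ and $\phi=\delta_2-\delta_1-\theta$. For $B=B(s)$ or $B=B^{\rm post}$, the energy

$$\tfrac12\sum_i\dot\delta_i^2-\sum_iP_i\delta_i-\sum_{i<j}B_{ij}\cos(\delta_i-\delta_j)$$

is nonincreasing while $B$ is in force. Up to a constant, it equals $\mathcal E_B=Q+R_B(u)+O(|\phi|)$, where

$$Q=\tfrac12\sum_i\dot\delta_i^2+K\big(\cos\theta-\cos(\theta+\phi)-\phi\sin\theta\big),$$

$$R_B(u)=-\varepsilon pu+B_{13}\varphi_1(u)+B_{23}\varphi_2(u).$$

For $|\phi|\le1$ we have $\cos(\theta+\phi)>1/2$, and hence $Q\ge K\phi^2/4$. The term $O(|\phi|)$ is then bounded in absolute value by $Q/2+O(\varepsilon^2)$. Thus

$$\tfrac12Q+R_B(u)-O(\varepsilon^2)\le\mathcal E_B\le\tfrac32Q+R_B(u)+O(\varepsilon^2),\qquad|\phi|\le1. \tag{4.6}$$

During the fault, $R_B=\varepsilon\Phi_s+O(\varepsilon^2)$ by (4.5), and the initial energy is $O(\varepsilon^2)$. As long as $|\phi|\le1$, it follows that

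$$\tfrac12Q+\varepsilon\Phi_s(u)\le O(\varepsilon^2). \tag{4.7}$$

While $u$ remains in a fixed bounded interval, this gives $Q=O(\varepsilon)$ and $\phi=O(\varepsilon^{3/2})$. In particular, $|\phi|$ does not reach 1.

(iv) *Proof of (a).* Let $s\notin J$. For small $\varepsilon$, (4.3) and (4.7) prevent $u$ from reaching $-1$ or $u_s$. So $-1<u<2.4$ and $Q=O(\varepsilon)$ throughout the fault, however long it lasts.

After clearing,

$$R_B(u)=-\varepsilon pu-c\cos(u-\psi)+\text{const},$$

where $c>0$ and $\psi\in[-\theta_1,\theta_2]$ do not depend on $\varepsilon$. At clearing, $|u-\psi|\le2.41$. As long as $|u-\psi|\le2.45$ and $|\phi|\le1$, inequality (4.6) gives

$$\tfrac12Q-c\cos(u-\psi)\le-c\cos2.41+O(\varepsilon).$$

Hence $Q=O(1)$, $\phi=O(\varepsilon)$ and $|u-\psi|<2.45$. Neither bound is ever reached. All angle differences are therefore at most $2.46+O(\varepsilon)<2.5$.

(v) *Proof of (b).* Let $s=s^*$ and $y=u-\phi/2$. Up to a constant, $y=\delta_3-(\delta_1+\delta_2)/2$. The right sides of (1.1) sum to zero. While $u$ remains in a fixed bounded interval, we obtain

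$$\ddot y+d\dot y=\tfrac32(\ddot\delta_3+d\dot\delta_3)=-\tfrac32\varepsilon\,\Phi_{s^*}'(y)+O(\varepsilon^2).$$

In the time $\sigma=\sqrt\varepsilon\,t$, the damping coefficient is at most $\sqrt\varepsilon$. By continuous dependence, $y$ converges on bounded $\sigma$-intervals to the solution of

$$y''=-\tfrac32\Phi_{s^*}'(y),\qquad y(0)=y'(0)=0.$$

This solution starts forward, and $(y')^2=-3\Phi_{s^*}(y)\ge3(p-p^*)y$ by (4.4). It reaches $7$ at a finite time $\sigma_0$. For small $\varepsilon$, we conclude that $\delta_3-\delta_1>2\pi$ at $t=\sigma_0/\sqrt\varepsilon$. □

**Corollary 4.1** *Let $S\subset[0,1]$ be finite, $0<t^1\le T$ and $\delta_{\max}=2.5$. There is a three-machine system satisfying Assumption 2.1 for which ${\rm OTS}(S)$ has a strictly larger feasible set than ${\rm OTS}([0,1])$.*

*Proof* Apply Theorem 4.1 with $J$ disjoint from $S$, and let $W$ contain its steady state. Multiplying all inertias by $\alpha^2$ and all dampings by $\alpha$ multiplies all times by $\alpha$. Choose $\alpha$ so that the slip in (b) occurs by time $t^1$. Property (a) is unaffected. □

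The proof uses the reduced matrices only up to errors $O(\varepsilon^2)$. Each machine may therefore be placed behind its own sufficiently small transient reactance.

### 4.2 Systems with resistive loads

With losses, the algebra of Proposition 2.1 produces complex weights, and convexity can be lost.

Take one machine with $M=E=1$ and $D=P=0$, and an infinite bus of voltage 1 and angle 0. Join each of them to both $a$ and $b$ by unit reactances. Put a load of conductance $g>0$ at each of $a$ and $b$, and let the line $ab$ have reactance $x$. The machine obeys $\ddot\delta=-P_e$, where $P_e$ is its electrical output.

**Proposition 4.1** *This system has the steady state $\bar\delta=-2\arctan(g/2)$. Let $\nu=2/\sqrt{4+g^2}$ and $2\pi/\nu\le T<\infty$. For bolted faults,*

$$\mu(w,s,\tau)=|\bar\delta|+\alpha(s)\tau+O(\tau^2)\qquad(\tau\to0),$$

*where $\alpha(0)=\alpha(1)>0$. If $x=1$, then $\alpha(1/2)>\frac94\alpha(0)$. As $x\to\infty$, $\max_s\alpha(s)/\alpha(0)\to\infty$.*

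*Proof* If one of the two buses is grounded through a reactance $1/\sigma$ and the line is otherwise absent, its voltage is $(1+e^{{\rm i}\delta})/(2+\sigma+{\rm i}g)$. The machine sends it the power

$$\Pi(\delta,\sigma)=\frac{g(1+\cos\delta)+(2+\sigma)\sin\delta}{(2+\sigma)^2+g^2}.$$

By symmetry, the healthy line carries no current. So $P_e=2\Pi(\delta,0)$ both before and after the fault. This function vanishes at $\bar\delta$ and has derivative $\nu^2$ there.

During the fault, $P_e=\Pi(\delta,\sigma_a)+\Pi(\delta,\sigma_b)$, where $\sigma_a=1/(xs)$ and $\sigma_b=1/(x(1-s))$. We have $\Pi(\bar\delta,\sigma)=h(\sigma)\sin\bar\delta$, with

$$h(\sigma)=\frac{\sigma}{(2+\sigma)^2+g^2},\qquad h(\infty)=0.$$

Linearization gives $\delta(t)=\bar\delta+\alpha(s)\tau\sin\nu t+O(\tau^2)$ on $[0,T]$, where

$$\alpha(s)=\nu^{-1}|\sin\bar\delta|\,\big(h(\sigma_a)+h(\sigma_b)\big).$$

This proves the expansion. For $x=1$,

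$$\frac{\alpha(1/2)}{\alpha(0)}=\frac{2h(2)}{h(1)}=\frac{4(9+g^2)}{16+g^2}>\frac94.$$

For large $x$, the choice $s=1/(2x)$ gives a ratio of at least $h(2)/h(1/x)$, which tends to infinity. □

For small $t^1$ and a suitable angle limit slightly above $|\bar\delta|$, both ends are thus secure while an interior point is not. The excess is of first order in $\tau$, so no bound of the form (3.6) holds. This happens for arbitrarily small $g$.

## 5 Examples

The available transfer capability example in [11, Sect. 5.1] has one machine and an infinite bus. Its transfer reactance is $0.5$ before the fault, infinite during it, and $0.9$ afterwards. These values are produced, for instance, by two parallel lines of reactance $0.8$ between $a$ and $b$, with a reactance $0.05$ from $a$ to the machine and another from $b$ to the infinite bus. For this network, $Z_{aa}=Z_{bb}=0.045$ and $q=0.72$.

### 5.1 Transfer capability with bolted faults

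Here $B_{12}(0)=B_{12}(1)=0$, and Proposition 2.1 gives

$$B_{12}(s)=\frac{10}9\cdot\frac{16s(1-s)}{1+16s(1-s)}.$$

Since $k(s_c)=0$, Theorem 3.1 gives $\tau_c=t^1$ for every $t^1$. Part (i) of its proof shows that the one-sided limit $\delta\le2.5$ used in [11] is equivalent to $|\delta|\le2.5$ when $\bar\delta\in[0,\pi/2]$.

Every feasible point of that example in this range is therefore secure, over the study period, for all locations on either line and all earlier clearing times. The same holds for every fault reactance, because the proof only needs (3.3) with $\beta=0$.

### 5.2 Transfer capability with a fault reactance

For a constant $\zeta$, formula (2.6) gives

$$B_{12}(0)=2-\frac{0.09}{0.045+\zeta},\qquad B_{12}(1/2)=2-\frac{0.25}{0.225+\zeta}.$$

**Table 1** Transfer susceptances and critical disturbance

| $\zeta$ | $B_{12}(0)=B_{12}(1)$ | $B_{12}(1/2)$ | $B_{12}^{\rm post}$ | Critical disturbance |
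|---|---|---|---|---|
| 0 | 0 | 0.889 | 1.111 | end fault |
| 0.05625 | 1.111 | 1.111 | 1.111 | all are equivalent |
| 1 | 1.914 | 1.796 | 1.111 | outage |

In the last row of Table 1, the midpoint has a smaller transfer susceptance than either end. The reduction still holds, because the outage is then the most severe disturbance.

## 6 Final comments

On a purely inductive network, a bolted fault along a line is a convex combination of the two end faults and the outage. This gives an exact reduction of the OTS problem for two uniformly damped machines. It also gives a reduction with quadratic error for any number of machines over a finite study period. A third machine or resistive loads can make an interior point the worst one, so in general the location has to remain an index of the SIP problem.

Two quantitative questions are left open. The constant in Theorem 3.2 is a worst-case bound that grows exponentially with $T$, and a practical margin would require sensitivity bounds for the particular system. The construction in Theorem 4.1 uses a thin stability margin and a fault that is long compared with the post-fault oscillations. It does not show how large the loss of transfer capability can be for typical grid data.
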